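\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Breakdown Point of Causal EM under Selection Bias Is $1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal expectation-maximisation bounds counterfactuals from selection-biased data by maximising a likelihood that was claimed to be unimodal. The claim fails in general, and we determine how much selection an approximate version of it can tolerate. The answer is a fraction $1/e$, measured against the rarest parent configuration. Below it, for every Markovian model, every selector and compatible data, all stationary points are within a constant per missing record of the optimal log-likelihood. The constant does not depend on the size of the model. Above $1/e$, the gap per record can grow linearly with the number of variables, and all but an exponentially small fraction of random restarts return almost one for an identifiable query whose value is almost zero. The guarantee below the threshold extends to interventional probabilities. For counterfactuals we show that no positive threshold exists.
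\end{abstract}

\section{Introduction}
Tab.~\ref{tab:registry} describes a registry of $n$ rare, independent symptoms. People without symptoms never visit the clinic, and those with $K$ or more die before they are examined. The analyst knows this rule and the total number of people missed. The two populations in the table are very similar, and in both the data determine the true model uniquely. Yet causal EM treats them differently. On the first, every run ends within a constant per record of the optimal log-likelihood, however large $n$ is. On the second, nearly every run concludes that almost everybody has many symptoms. The reason is that $0.36<1/e<0.38$.

\begin{table}[htp]
\centering
{\small
\begin{tabular}{llccc}
\toprule
Symptoms&Recorded&Population I&Population II&EM output for II\\
\midrule
none&no&0.36&0.38&0\\
one&yes&0.37&0.37&0\\
at least two, fewer than $K/4$&yes&0.27&0.25&0\\
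at least $K/4$&if fewer than $K$&0&0&1\\
\bottomrule
\end{tabular}}
\caption{Population shares as $n\to\infty$, with $K=\lceil n/100\rceil$ (see Thm.~\ref{th:above}).}\label{tab:registry}
\end{table}

Causal work on selection bias first concentrated on identifiability (e.g., \citealp{bp12}). \citet{z22} addressed general counterfactual queries by adapting the causal EM scheme, or EMCC, of \citet{z21}. Their justification is their Thm.~2, restated by \citet{z23}, according to which the likelihood of biased data has no suboptimal local maxima. Results for Gaussian models suggest caution. Censoring on non-convex sets makes estimation NP-hard \citep{fotakis}, truncation can create extra EM fixed points \citep{np20}, and mixture likelihoods can have arbitrarily bad local maxima \citep{jin}. None of these results says how much data must be lost before the local maxima become harmful.

Here we answer that question with matching upper and lower bounds. Two works in robust statistics are the closest precedents. \citet{zhu} prove a threshold of the same kind, equal to $1/3$, for the stationary points of a covariance-minimisation objective in robust mean estimation. \citet{cheng} learn Boolean Bayesian networks from corrupted data with dimension-free error. We borrow from them the use of martingales and the idea of comparing the damage with the rarest parent configuration. Their guarantee is for a filtering algorithm, and it requires conditional probabilities bounded away from zero and one. Ours concerns the likelihood itself, needs no such bound, and has an exact threshold. The same constant bounds the optimal input probabilities of binary-input channels \citep{majani}, where the extreme case also involves a rare event.

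Sect.~\ref{sec:background} fixes the notation. Sect.~\ref{sec:below} gives the guarantee below $1/e$, and Sect.~\ref{sec:above} the matching example above it. Counterfactual queries are treated in Sect.~\ref{sec:cf}, and Sect.~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Structural Causal Models and Biased Data}\label{sec:background}
A \emph{Markovian} structural causal model (SCM) has categorical endogenous variables $\bm X=(X_1,\dots,X_n)$, listed in topological order. Each $X_i$ is a known function, its \emph{structural equation} (SE), of its endogenous parents $\mathrm{Pa}_i$ and of its own categorical exogenous variable $U_i$. The SEs are arbitrary. They are \emph{conservative} if the states of $U_i$ index all the functions from $\mathrm{Pa}_i$ to $X_i$. The $U_i$ are independent, and $\theta$ denotes the unknown collection of their probability mass functions (PMFs). Thus $P_\theta(\bm x)=\prod_i P_\theta(x_i|\mathrm{pa}_i)$, and the $i$-th factor is linear in the PMF of $U_i$. We call $X_i$ \emph{stochastic} if $U_i$ has more than one state, and \emph{deterministic} otherwise.

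For Boolean $X$ and $Y$ we consider the usual counterfactual queries
\[
\mathrm{PNS}:=P_\theta(Y_{X=0}=0,Y_{X=1}=1),\qquad \mathrm{PN}:=P_\theta(Y_{X=0}=0\,|\,X=1,Y=1).
\]

A known \emph{selector} splits the states of $\bm X$ into a selected set $T$ and an unselected set $A$. The data consist of a count $N(\bm x)$ for each $\bm x\in T$, with total $d_1>0$, and of the number $d_0>0$ of unselected records. Put $d:=d_0+d_1$ and $\varepsilon:=d_0/d$. The log-likelihood is
\begin{equation}\label{eq:ll}
LL(\theta):=d_0\log P_\theta(A)+\sum_{\bm x\in T}N(\bm x)\log P_\theta(\bm x).
\end{equation}
We call $\theta$ \emph{compatible} if $P_\theta(\bm x)=N(\bm x)/d$ for all $\bm x\in T$, and we call the data compatible if such a $\theta$ exists.\footnote{\citet{z22} first pass the counts through the endogenous factorisation. We use the raw frequencies, so that compatible data are exactly what a population obeying the model leaves after selection. Eq.~\eqref{eq:ll} and its local maxima do not depend on this choice.} By Gibbs' inequality, the compatible points are then exactly the global maximisers of $LL$. Their common value is denoted by $LL^*$.

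A \emph{context} $j=(i,\mathrm{pa}_i)$ is a stochastic variable together with a state of its endogenous parents. Let $N_j$ be the number of selected records with $\mathrm{Pa}_i=\mathrm{pa}_i$. The \emph{loss rate} of the data is
\begin{equation}\label{eq:rate}
\max_j\ \frac{d_0}{d_0+N_j}.
\end{equation}
It bounds the share of any context that can be missing, and it can be read off the data. If all stochastic variables are roots, it is simply $\varepsilon$.

\section{Approximate Unimodality below the Threshold}\label{sec:below}
We first describe the points that EMCC can return (Sect.~\ref{sec:emcc}) and then bound their quality (Sect.~\ref{sec:bound}).

\subsection{EMCC \citep{z21,z22}}\label{sec:emcc}
One EMCC step updates the probabilities of all exogenous states $u$ simultaneously:
\begin{equation}\label{eq:em}
\theta'_u:=\varepsilon P_\theta(u|A)+\sum_{\bm x\in T}\frac{N(\bm x)}{d}P_\theta(u|\bm x).
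\end{equation}
A \emph{run} iterates this step to convergence. The method evaluates the query at the end of several randomly initialised runs and reports the range of the values.

Call $\theta$ \emph{stationary} if $LL(\theta)$ is finite and no feasible direction at $\theta$ has a positive derivative. Every local maximum with finite likelihood is stationary. The next lemma is an application of standard tools \citep{dlr,ama}.

\begin{lemma}\label{lem:em}
An EMCC step from a point with finite $LL$ strictly increases $LL$, unless the point is fixed. Stationary points are fixed. With compatible data, every run started from strictly positive PMFs converges to a stationary point.
\end{lemma}

\subsection{A Dimension-Free Bound for All Stationary Points}\label{sec:bound}
The argument of \citet{z22} for unimodality merges the endogenous variables into a single child of all the $U_i$. The likelihood is then concave in the joint PMF of the exogenous variables. However, independence confines that PMF to a non-convex set, and Thms.~\ref{th:above} and~\ref{th:cf} show that suboptimal local maxima do occur. The following weaker statement is true.

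\begin{theorem}\label{th:below}
Let $0<\mu<1/e$, $\delta:=1-e\mu$ and $C(\mu):=560\,\delta^{-2}\log(422/\delta)$. Take any Markovian SCM, any selector, and compatible data with loss rate at most $\mu$. Every stationary point $\theta$ satisfies
\[
LL(\theta)\ \ge\ LL^*-C(\mu)\,d_0 .
\]
\end{theorem}

The number of variables, their cardinalities, the graph, the SEs and the selector play no role in the bound. We have not optimised $C(\mu)$, which is large. Exact compatibility can be relaxed, because Eq.~\eqref{eq:ll} depends on the selected records only through the counts of the pairs $(x_i,\mathrm{pa}_i)$. It suffices that some $\theta^*$ reproduces those counts, with $LL(\theta^*)$ in place of $LL^*$.

The proof examines the derivative of $LL$ in the direction of a compatible point. Per unit of divergence in context $j$, the selected records contribute about $N_j$ to this derivative. The unselected ones take away at most about $(e-1)d_0$. The former prevail when $N_j>(e-1)d_0$, which is the condition of the theorem. The same argument controls the effects of interventions.

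\begin{corollary}\label{cor:do}
There is $c(\mu)>0$ with the following property. In the setting of Thm.~\ref{th:below}, for every stationary $\theta$, compatible $\theta^*$, intervention $\mathrm{do}(\bm w)$ and endogenous event $E$,
\[
\bigl|P_\theta(E|\mathrm{do}(\bm w))-P_{\theta^*}(E|\mathrm{do}(\bm w))\bigr|\ \le\ \min\bigl\{\sqrt{\mu C(\mu)},\ 1-c(\mu)\bigr\}.
\]
\end{corollary}

So the error is $O(\sqrt\mu)$ for small loss rates, and it is bounded away from one for every fixed $\mu<1/e$.

\section{Breakdown above the Threshold}\label{sec:above}
We now formalise the registry of Tab.~\ref{tab:registry}. Fix $\varepsilon_*\in(1/e,1)$ and $\kappa>0$ such that $e\varepsilon_*(1-3\kappa)>1$. The model has Boolean roots $X,Z_1,\dots,Z_n$, each equal to its exogenous parent. With $\Sigma:=\sum_iZ_i$ and $K:=\lceil\kappa n\rceil$, we add a deterministic outcome and a selector:
\[
Y:=X\wedge[\Sigma\ge K/4],\qquad T:=\{1\le\Sigma\le K-1\}.
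\]
In the true model $X$ is fair and each $Z_i$ is true with probability $p_n$, where $p_n$ is rational and $np_n\to\log(1/\varepsilon_*)$. The data have exactly the frequencies of this model. Write $\theta_i:=P_\theta(Z_i=1)$.

\begin{theorem}\label{th:above}
The loss rate of these data tends to $\varepsilon_*$. There is $c>0$ such that, for all large $n$:
\begin{itemize}
\item[(i)] the true model is the only compatible one, and it has $\mathrm{PNS}=O(1/n)$;
\item[(ii)] if EMCC starts from strictly positive PMFs with $\sum_i\theta_i\ge n/3$, then every iterate and the limit satisfy
\begin{equation}\label{eq:bad}
LL\le LL^*-c\,n\,d_0\qquad\text{and}\qquad \mathrm{PNS}\ge1-e^{-cn};
\end{equation}
\item[(iii)] $LL$ has a local maximum satisfying Eq.~\eqref{eq:bad}.
\end{itemize}
A uniformly random initialisation meets the condition in (ii) with probability at least $1-e^{-n/18}$.
\end{theorem}

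Here $\mathrm{PNS}=P_\theta(Y=1|\mathrm{do}(X=1))$. Hence, for any $\mu>1/e$, neither Thm.~\ref{th:below} nor the bound $1-c(\mu)$ of Cor.~\ref{cor:do} can hold with any constants. In the language of robust statistics, $1/e$ is the \emph{breakdown point} of EMCC. The claims about $LL$ do not use $X$ or $Y$, so the threshold is already sharp for independent Boolean variables with conservative SEs.

The mechanism is easy to describe informally. If the current model attributes the missing records to people with about $K$ symptoms, the updated mean of $\Sigma$ is about $\varepsilon K$. A Poisson variable with this mean takes the value $K$ roughly $(e\varepsilon)^K$ times as often as the value zero. When $e\varepsilon>1$, the wrong explanation confirms itself.

Restarts are of little help, as $k$ uniformly initialised runs all fail with probability at least $1-ke^{-n/18}$. They also agree to within $e^{-cn}$, so the spread of the runs gives no warning. Comparing $LL$ with $LL^*$ does reveal a problem. But \citet{z23} interpret a persistent gap as incompatibility of the data, whereas these data are exactly compatible. An analyst who ignored the selection and used the frequencies of the selected records would obtain the correct order, $\mathrm{PNS}=O(1/n)$.

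\section{Breakdown of Counterfactuals at Any Loss Rate}\label{sec:cf}
It is natural to ask whether Cor.~\ref{cor:do} extends to all counterfactual queries, perhaps with a smaller threshold. It does not.

\begin{theorem}\label{th:cf}
Let $\mu,\eta>0$ and let $k\ge2$ be an integer. There are a Markovian SCM with Boolean endogenous variables, a selector, and compatible data with loss rate at most $\mu$ such that $\mathrm{PN}=\mathrm{PNS}=0$ at every compatible point, while $LL$ has a local maximum with
\begin{equation}\label{eq:cf}
\mathrm{PN}>1-\frac1k-\eta\qquad\text{and}\qquad\mathrm{PNS}>\frac{k-1}{k^2}-\eta .
\end{equation}
From a non-empty open set of positive initialisations, EMCC converges to a point satisfying Eq.~\eqref{eq:cf}.
\end{theorem}

In the construction, the treatment has no effect on any of $n$ mediators. At the local maximum it acts on them with probabilities that average at least a constant times $n^{-1/2}$. By Cor.~\ref{cor:do}, these effects hardly change any interventional distribution when $\mu$ is small. They do, however, change many mediators for each individual. With $k=2$, the error in PNS stays near $1/4$ as $\mu\to0$. With large $k$, the error in PN approaches one. Adding runs eventually exposes this maximum, after which the reported range is no longer contained in the true bounds.

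\section{Conclusions}\label{sec:conc}
For Markovian models and compatible data, the likelihood under selection bias is approximately unimodal, uniformly in the model, below a loss rate of $1/e$ and not above it. The same threshold governs interventional queries, while counterfactual queries can be badly wrong at any loss rate. We leave open whether the best $C(\mu)$ stays bounded as $\mu$ approaches $1/e$, what happens with confounders, and whether Thm.~\ref{th:cf} has an analogue for conservative SEs.

\appendix
\section*{Proofs}
We write $\KL$ for the Kullback--Leibler divergence and often use $\KL(p\|q)\ge\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

\begin{proof}[Proof of Lem.~\ref{lem:em}]
Regard $L:=e^{LL}$ as a polynomial in $\theta$. It has non-negative coefficients and is homogeneous of degree $d$ in each exogenous PMF. Put $g_u:=(dL)^{-1}\partial L/\partial\theta_u$. Then Eq.~\eqref{eq:em} reads $\theta'_u=\theta_ug_u$, and $\sum_u\theta_ug_u=1$ over the states of each exogenous variable. Hence $\theta$ is stationary if and only if $g_u\le1$ for all $u$. In that case $g_u=1$ whenever $\theta_u>0$, so $\theta$ is fixed.

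Let $y:=\sqrt\theta$ coordinatewise. Jensen's inequality, applied to each record, gives the usual EM bound
\begin{equation}\label{eq:ascent}
LL(\theta')-LL(\theta)\ge d\sum_i\KL(\theta'_{U_i}\|\theta_{U_i})\ge d\,\|y'-y\|^2 ,
\end{equation}
which proves the first claim.

For convergence we use Thm.~3.2 of \citet{ama}. It states that a bounded sequence $(y^t)$ converges if there are a real-analytic $F$ and $s>0$ such that $F(y^{t+1})-F(y^t)\ge s\|\nabla F(y^t)\|\,\|y^{t+1}-y^t\|$, and $F(y^{t+1})=F(y^t)$ only when $y^{t+1}=y^t$. Take $F(y):=L(y^2)e^{-d\|y\|^2}$. As $\|y\|$ is constant along the run, Eq.~\eqref{eq:ascent} gives $F(y')-F(y)\ge dF(y)\|y'-y\|^2$. Moreover,
\[
\partial F/\partial y_u=2dF\,y_u(g_u-1)=2dF\,(1+\sqrt{g_u})(y'_u-y_u).
\]
The $g_u$ are bounded on the compact set where $LL$ is at least its initial value. Both conditions follow, so the run converges.

If $\theta_u$ does not occur in $L$, then $g_u=0$. The coordinates that do occur stay positive, by induction. If one of them had $g_u>1$ in the limit, it would eventually grow geometrically, which is impossible. The limit is therefore stationary.
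\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:below}]
Fix a compatible $\theta^*$ and let $P:=P_{\theta^*}$, so that $P(A)=\varepsilon$. A context $(i,\mathrm{pa}_i)$ is \emph{active} when $\mathrm{Pa}_i=\mathrm{pa}_i$. With $m_j:=N_j/d_0$ we have
\begin{equation}\label{eq:m}
m_j\ge\frac{1-\mu}{\mu}>e-1,\qquad P(j\text{ active},T)=\varepsilon m_j,\qquad P(j\text{ active})\le\varepsilon(m_j+1)\le2\varepsilon m_j .
\end{equation}

\emph{Step 1: the first-order condition.}
The function $t\mapsto LL((1-t)\theta+t\theta^*)$ is smooth near $0$ and has a non-positive derivative there. Replace $\theta$ by the point of this segment at a small $t>0$. The derivative at the new $\theta$ along $\theta^*-\theta$ is at most $d_0$. It suffices to prove the bound for such points and let $t\to0$.

Let $Q:=P_\theta$, and let $p_j$ and $q_j$ be the conditional PMFs of context $j$ under $P$ and $Q$. Since $q_j\ge tp_j$, the ratio $r_j:=p_j/q_j$ is defined almost surely under both, and $\E_{q_j}r_j=1$. In a sum over active contexts, $r_j$ is evaluated at the value of the corresponding variable. With $\Psi:=\sum_{j\text{ active}}(r_j-1)$, the derivative divided by $d_0$ is
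\begin{equation}\label{eq:foc}
\varepsilon^{-1}\E_P[\one_T\Psi]+\E_Q[\Psi|A]\le1 .
\end{equation}

\emph{Step 2: truncation.}
For $\tau\ge3$ put $R:=\sum_{j\text{ active}}(r_j-1-\tau)_+$ and
\[
a:=\varepsilon^{-1}\E_P[\one_TR],\qquad b:=\E_Q[R|A],\qquad h:=\log\frac{\varepsilon}{Q(A)} .
\]
The quantity $a$ is continuous and non-increasing in $\tau$. We fix $\tau$ as the least value in $[3,\infty)$ such that
\begin{equation}\label{eq:tau}
10a\le e^\tau-1-\tau .
\end{equation}
For $r\ge0$ define
\begin{align*}
\varphi(r)&:=\min\{r-1,\tau\},&\ell(r)&:=\min\{\log r,\tau\},\\
\chi(r)&:=r\varphi(r)-(r-1),&w(r)&:=2-r+(e-2)\chi(r).
\end{align*}
Thus $\chi(r)=(r-1)^2$ for $r\le1+\tau$, and $\chi(r)=(\tau-1)r+1$ otherwise. Clearly $\ell\le\varphi$ and $\chi\ge(\sqrt r-1)^2$. We also have
\begin{equation}\label{eq:scalar}
r\varphi^2\le2\tau\chi,\qquad r\ell^2\le2\tau\chi,\qquad w\ge e^{-\varphi},\qquad\log(r/w)\le2\varphi .
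\end{equation}
The first inequality follows from the two expressions for $\chi$. The second follows from $0\le\ell\le\varphi$ when $r\ge1$, and from $r\log^2r\le(1-r)^2$ when $r<1$. For $r\le1+\tau$, the third is $e^y\le1+y+(e-2)y^2$ at $y=1-r\le1$, and the fourth follows from it and $\log r\le\varphi$. For $r>1+\tau$, both follow from $w\ge e+(2e-5)r\ge e+0.4r$.

Now set
\[
D_j:=\E_{p_j}\varphi(r_j)=\E_{q_j}\chi(r_j)\ge0,\quad D:=\sum_jD_j,\quad\Delta:=\sum_jm_jD_j,\quad\sigma:=\sqrt{\tau\Delta},
\]
and let $\Phi$ and $\Lambda$ be the sums of $\varphi(r_j)$ and $\ell(r_j)$ over the active contexts. Then $\Psi=\Phi+R$.

For $f\in\{\varphi,\ell\}$ let $M_f:=\sum_{j\text{ active}}(f(r_j)-\E_{p_j}f(r_j))$. Under $P$ this is a sum of martingale differences in topological order. So $\E_PM_f=0$ and, by Eqs.~\eqref{eq:m} and~\eqref{eq:scalar},
\[
\E_PM_f^2\le\sum_j2\varepsilon m_j\,\E_{q_j}[r_jf(r_j)^2]\le4\varepsilon\sigma^2 .
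\]
By the Cauchy--Schwarz inequality, every event $B$ satisfies
\begin{equation}\label{eq:mart}
|\E_P[\one_BM_f]|\le2\sigma\sqrt{\varepsilon P(B)} .
\end{equation}

\emph{Step 3: the selected records.}
We have $\E_P[\one_T\Phi]=\varepsilon\Delta+\E_P[\one_TM_\varphi]=\varepsilon\Delta-\E_P[\one_AM_\varphi]$. Hence
\begin{equation}\label{eq:sel}
\varepsilon^{-1}\E_P[\one_T\Phi]\ge\Delta-2\sigma .
\end{equation}

\emph{Step 4: the unselected records.}
Let $\tilde Q$ be the Bayesian network obtained from $Q$ by replacing each $q_j$ with the PMF $\tilde q_j:=q_jw(r_j)/(1+(e-2)D_j)$. By Eq.~\eqref{eq:scalar}, $\tilde Q/Q\ge e^{-\Phi-(e-2)D}$ on the support of $Q$. Jensen's inequality then gives
\[
\E_Q[-\Phi|A]\le(e-2)D+\log\bigl(\tilde Q(A)/Q(A)\bigr).
\]
Again by Eq.~\eqref{eq:scalar}, $\KL(p_j\|\tilde q_j)\le2D_j+(e-2)D_j=eD_j$. The chain rule and Eq.~\eqref{eq:m} give $\KL(P\|\tilde Q)\le2e\varepsilon\Delta\le2\varepsilon\sigma^2$. Therefore $(\tilde Q(A)^{1/2}-\varepsilon^{1/2})^2\le2\varepsilon\sigma^2$, and so $\tilde Q(A)\le\varepsilon(1+\sqrt2\sigma)^2\le\varepsilon e^{3\sigma}$. We obtain
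\begin{equation}\label{eq:unsel}
\E_Q[-\Phi|A]\le h+(e-2)D+3\sigma .
\end{equation}

\emph{Step 5: a lower bound on $Q(A)$.}
Call an active context \emph{large} if $r_j>e^\tau$, and let $\nu$ be the number of large contexts. If $\nu\ge1$, then $R\ge e^\tau-1-\tau$. Markov's inequality and Eq.~\eqref{eq:tau} give $P(T,\nu\ge1)\le0.1\varepsilon$, so $P(\nu\ge1)\le1.1\varepsilon$.

Let $u_j:=p_j(r_j>e^\tau)$ and $u:=\sum_ju_j$. The event that $j$ is active and no earlier context is large has probability at least $P(j\text{ active},T,\nu=0)\ge(e-1.1)\varepsilon$. Decomposing according to the first large context yields $P(\nu\ge1)\ge(e-1.1)\varepsilon u$. Hence $u\le0.68$. Given the history up to the first large context, a second one occurs with probability at most $u$. So $P(\nu\ge2)\le0.68\cdot1.1\varepsilon\le3\varepsilon/4$, and the event $B:=A\cap\{\nu\le1\}$ has $P(B)\ge\varepsilon/4$.

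A large ratio satisfies $r_je^{-\tau}\le1+r_j-e^\tau\le1+R$. On $B$, wherever $P$ is positive, we thus have $P/Q=\prod_{j\text{ active}}r_j\le e^\Lambda(1+R)$. It follows that
\[
Q(A)(1+b)\ge\E_P[\one_Be^{-\Lambda}]\ge P(B)\exp(-\E_P[\Lambda|B]).
\]
Since $\E_{p_j}\ell(r_j)\le D_j$, we have $\Lambda\le D+M_\ell$, and Eq.~\eqref{eq:mart} gives $\E_P[\Lambda|B]\le D+4\sigma$. Thus
\begin{equation}\label{eq:h}
h\le\log(1+b)+\log4+D+4\sigma .
\end{equation}

\emph{Step 6: conclusion.}
Substitute Eqs.~\eqref{eq:sel}, \eqref{eq:unsel} and~\eqref{eq:h} into Eq.~\eqref{eq:foc}, and use $b\ge\log(1+b)$:
\[
\Delta-(e-1)D-9\sigma+a\le1+\log4 .
\]
Since $D\le\mu\Delta/(1-\mu)$, we have $\Delta-(e-1)D\ge\delta\Delta$. Also $9\sigma\le\delta\Delta/2+81\tau/(2\delta)$. Consequently
\begin{equation}\label{eq:main}
\delta\Delta/2+a\le42\tau/\delta .
\end{equation}
If $\tau>3$, then Eq.~\eqref{eq:tau} is an equality, so $e^\tau=1+\tau+10a\le422\tau/\delta$. As $\tau\le e^{\tau/2}$, this gives $e^{\tau/2}\le422/\delta$, which also holds for $\tau=3$. In summary,
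\begin{equation}\label{eq:final}
e^{\tau/2}\le422/\delta,\qquad\Delta\le84\tau/\delta^2,\qquad\sigma\le10\tau/\delta .
\end{equation}
Finally, $\log(P/Q)\le\Psi$. Using Eqs.~\eqref{eq:foc}, \eqref{eq:unsel} and~\eqref{eq:h} in turn,
\begin{align*}
\frac{LL^*-LL(\theta)}{d_0}&\le\varepsilon^{-1}\E_P[\one_T\Psi]+h\le1-b+\E_Q[-\Phi|A]+h\\
&\le1+2\log4+\bigl(2\log(1+b)-b\bigr)+eD+11\sigma\le5+2\Delta+11\sigma .
\end{align*}
The last step uses $2\log(1+b)-b\le0.4$ and $eD\le2\Delta$. By Eq.~\eqref{eq:final}, the right-hand side is at most $280\tau/\delta^2\le C(\mu)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:do}]
We keep the previous notation. By continuity, it again suffices to treat the perturbed point of Step~1. Eq.~\eqref{eq:final} gives $D\le2\mu\Delta\le\mu C(\mu)$.

Let $\rho_j:=\sum_x\sqrt{p_j(x)q_j(x)}$. From $\chi\ge(\sqrt r-1)^2$ we get $1-\rho_j\le D_j/2$. Step~5 and Eq.~\eqref{eq:final} give
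\[
\rho_j=\E_{p_j}r_j^{-1/2}\ge(1-u)e^{-\tau/2}\ge\delta/1400 .
\]
Hence $-\log\rho_j\le(1-\rho_j)/\rho_j\le700D_j/\delta$.

Let $\rho:=\sum_{\bm x}\sqrt{P(\bm x|\mathrm{do}(\bm w))\,Q(\bm x|\mathrm{do}(\bm w))}$, and sum out the variables in reverse topological order. Deterministic and intervened variables contribute a factor one. Any other variable contributes at least the product of the $\rho_j$ over its contexts. Thus
\[
\rho\ge\prod_j\rho_j\ge\max\bigl\{1-D/2,\ e^{-700D/\delta}\bigr\}.
\]
The total variation distance is at most $\sqrt{1-\rho^2}$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:above}]
Let $P$ be the true model. By Markov's inequality, $P(\Sigma\ge K/4)\le4np_n/K=O(1/n)$, and this probability is the true PNS. The loss rate is $\varepsilon=(1-p_n)^n+P(\Sigma\ge K)$, which tends to $\varepsilon_*$.

Finite $LL$ forces $0<\theta_i<1$ for all $i$. For $i\ne l$, compare the selected state in which only $Z_i$ and $Z_l$ are true with the one in which only $Z_l$ is true. Their probability ratio is $\theta_i/(1-\theta_i)$, so compatibility forces $\theta_i=p_n$. It also forces $X$ to be fair. This proves (i). The PMF of $X$ separates from the $\theta_i$ in both Eq.~\eqref{eq:ll} and Eq.~\eqref{eq:em}, so we disregard it below.

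\emph{An invariant region.}
Choose $\beta<\varepsilon_*$ with $e\beta(1-3\kappa)>1$. Put $s:=\sum_i\theta_i$ and
\[
\mathcal R:=\{\theta\in(0,1)^n:\ s\ge\beta K,\ \max_i\theta_i\le3s/n\}.
\]
We claim that, for large $n$, a step from $\mathcal R$ stays in $\mathcal R$ and has $s'>\beta K$.

Summing over ordered $K$-tuples of distinct indices, and using $K!\le eK(K/e)^K$, we find on $\mathcal R$ that
\[
\frac{P_\theta(\Sigma=K)}{P_\theta(\Sigma=0)}\ge\sum_{|I|=K}\prod_{i\in I}\theta_i\ge\frac{(s-(K-1)\max_i\theta_i)^K}{K!}\ge\frac{(\beta K(1-3\kappa))^K}{K!}\ge\frac{(e\beta(1-3\kappa))^K}{eK}.
\]
So $P_\theta(\Sigma\ge K|A)\to1$ uniformly on $\mathcal R$. For large $n$, Eq.~\eqref{eq:em} then gives $s'\ge\varepsilon KP_\theta(\Sigma\ge K|A)>\beta K$.

For the second constraint, let $\alpha:=P(Z_i=1,T)\in(0,1-\varepsilon)$, which does not depend on $i$. The update is
\[
\theta_i'=\alpha+\varepsilon\,\theta_i\,\frac{P_\theta(\Sigma-Z_i\ge K-1)}{P_\theta(A)}\in(0,1).
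\]
Suppose that $i\ne l$ and $\theta_i\ge\theta_l$. Then
\[
\theta'_i-\theta'_l=\varepsilon(\theta_i-\theta_l)\frac{P_\theta(\Sigma-Z_i-Z_l\ge K-1)}{P_\theta(A)}\ge0 .
\]
Also, $\Sigma-Z_i$ is stochastically dominated by $\Sigma-Z_l$. Since $\alpha>0$,
\begin{equation}\label{eq:ratio}
\theta_i'/\theta_i\le\theta'_l/\theta_l,\quad\text{with strict inequality if }\theta_i>\theta_l .
\end{equation}
The largest coordinate thus remains the largest and is multiplied by the smallest factor. Hence $\max_i\theta_i/s$ does not increase, which proves the claim.

\emph{Proof of (ii).}
As $\kappa<1/3$, any positive initialisation with $s\ge n/3$ lies in $\mathcal R$ for large $n$. On $\mathcal R$ the mean of $\Sigma$ exceeds $K/e$, so Chernoff's bound gives $1-\mathrm{PNS}=P_\theta(\Sigma<K/4)\le e^{-\Omega(n)}$. Next, $(LL^*-LL(\theta))/d$ is the divergence between the laws of one observed record under $P$ and $P_\theta$. Coarsening to the observed event $\{\Sigma=1\}$ shows that it is at least
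\[
P(\Sigma=1)\log\frac1{P_\theta(\Sigma=1)}-\log2 .
\]
This is $\Omega(n)$, because $P(\Sigma=1)\to\varepsilon_*\log(1/\varepsilon_*)>0$. So Eq.~\eqref{eq:bad} holds on $\mathcal R$, and hence on its closure. For a uniform initialisation, Hoeffding's inequality bounds the probability of $s<n/3$ by $e^{-n/18}$.

\emph{Proof of (iii).}
Maximise $LL$ over the closure of $\mathcal R$. The maximiser has finite $LL$, so it lies in $\mathcal R$. By invariance and Lem.~\ref{lem:em}, it is a fixed point. Therefore $s>\beta K$, and by Eq.~\eqref{eq:ratio} all its coordinates are equal. It is thus interior to $\mathcal R$ and is a local maximum of $LL$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:cf}]
Fix a rational $\varepsilon\in(0,\min\{0.1,\mu/2\}]$ and let $n$ be large and odd.

\emph{The model.}
Take Boolean roots $V_1,V_2,V_3,X$ and mediators $Z_1,\dots,Z_n$. The exogenous parent of $Z_i$ has three states, which give $Z_i=0$, $Z_i=1$ and $Z_i=X$. Let $c_i$ be the probability of the third state, and let $v_l:=P_\theta(V_l=1)$. With $\Sigma:=\sum_iZ_i$, the outcome is $Y:=[\Sigma\equiv0\bmod k]$. Write $H:=[\Sigma>n/2]$ and let $E$ be the complement of $\{V_3=1,H\ne X\}$. The unselected set is
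\[
A:=\{V_1=1,V_2=0\}\ \cup\ \bigl(\{V_1=0,V_2=1\}\cap E\bigr).
\]
In the true model, $v_1=v_3=\varepsilon$, $v_2=0$, all $c_i=0$, and $X$ and the $Z_i$ are fair. The data have its frequencies, so $d_0/d=\varepsilon$ and the loss rate is $2\varepsilon/(1+\varepsilon)\le\mu$.

Let $P_0$ and $Q_0$ be the laws of $(V_3,X,Z_1,\dots,Z_n)$ under the true model and under $\theta$. The selected records have $V_1=V_2=0$ and otherwise follow $P_0$. Compatibility therefore forces $Q_0=P_0$. Then $c_i=Q_0(Z_i=1|X=1)-Q_0(Z_i=1|X=0)=0$ for all $i$, and so $\mathrm{PN}=\mathrm{PNS}=0$.

\emph{The local maxima.}
Up to an additive constant, $LL/d$ equals
\[
(1-\varepsilon)\bigl[\log\bigl((1-v_1)(1-v_2)\bigr)-\KL(P_0\|Q_0)\bigr]+\varepsilon\log\bigl[v_1(1-v_2)+(1-v_1)v_2Q_0(E)\bigr].
\]
Let $\mathcal M$ be the non-empty compact set of maximisers of $LL$ on the face $v_1=0$. On $\mathcal M$ we have $v_2=\varepsilon$, and $Q_0$ maximises $-(1-\varepsilon)\KL(P_0\|Q_0)+\varepsilon\log Q_0(E)$. Comparison with the choice $Q_0=P_0$, for which $P_0(E)=1-\varepsilon/2$, gives
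\begin{equation}\label{eq:close}
Q_0(E)\ge1-\varepsilon/2,\qquad\KL(P_0\|Q_0)\le\varepsilon^2 .
\end{equation}
On $\mathcal M$, the derivative of $LL/d$ with respect to $v_1$ is $(1-\varepsilon)/Q_0(E)-1<0$. It remains negative nearby. So $\mathcal M$ has a compact neighbourhood $O$ on which $LL$ is finite and is maximised exactly on $\mathcal M$. In particular, all points of $\mathcal M$ are local maxima.

\emph{On $\mathcal M$, $\sum_ic_i=\Omega(\sqrt n)$.}
Let $J$ be the divergence between the laws of $(X,Z_1,\dots,Z_n)$ under $P_0$ and $Q_0$. By Eq.~\eqref{eq:close}, the chain rule and Pinsker's inequality, $v_3\in[\varepsilon/4,2\varepsilon]$ and every $Q_0(Z_i=1|X=x)$ lies in $[0.4,0.6]$. With $v_3$ held fixed, the law of $(X,Z_1,\dots,Z_n)$ maximises
\[
G:=-(1-\varepsilon)J+\psi(y)-\psi(1/2),\qquad y:=Q_0(H\ne X),\quad\psi(y):=\varepsilon\log(1-v_3y).
\]
Note that $-1\le\psi'\le-\varepsilon^2/4$ on $[0,1]$.

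Consider the competitor with $X$ fair and exogenous probabilities $(\frac12-\frac t{\sqrt n},\frac12-\frac t{\sqrt n},\frac{2t}{\sqrt n})$ for every $Z_i$. It has $J\to2t^2$. By the central limit theorem, its $y$ tends to the probability that a standard normal variable exceeds $2t$, which is $1/2-\Theta(t)$ as $t\to0$. Fixing a small $t>0$ shows that the maximiser has $G\ge\gamma$ for large $n$, where $\gamma>0$ depends only on $\varepsilon$.

For the maximiser, put $\pi:=Q_0(X=1)$ and $y_x:=Q_0(H=1|X=x)$, so that $y_1\ge y_0$. Pinsker's inequality gives $J\ge2(\pi-\frac12)^2+(y_0-\frac12)^2+(y_1-\frac12)^2$. Hence
\[
\tfrac12-y=\tfrac12(y_1-y_0)+(\pi-\tfrac12)(y_0+y_1-1)\le\tfrac12(y_1-y_0)+\tfrac12J .
\]
It follows that $\gamma\le G\le(y_1-y_0)/2$. Now move the parameters of the $Z_i$ from their values at $X=0$ to those at $X=1$, one at a time. The $i$-th move raises the probability of $H=1$ by $c_i$ times the probability that the other mediators sum to $(n-1)/2$. The latter is $O(n^{-1/2})$ for independent Bernoulli variables with parameters in $[0.4,0.6]$. Thus $\sum_ic_i=\Omega(\sqrt n)$, uniformly on $\mathcal M$.

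\emph{The queries.}
The pair $(\Sigma_{X=0},\Sigma_{X=1})$ is independent of $X$. It is a sum of independent vectors with values $(0,0)$, $(1,1)$ and $(0,1)$, whose probabilities are at least $0.4$, at least $0.4$, and $c_i$. Under any non-trivial character of $\mathbb Z_k^2$, the value at $(0,1)$ differs from at least one of the other two values. The corresponding Fourier coefficient of the pair therefore has squared modulus at most
\[
\prod_i\bigl(1-0.8\,c_i(1-\cos(2\pi/k))\bigr),
\]
which tends to zero. So the pair becomes uniform modulo $k$. Hence $\mathrm{PN}\to1-1/k$ and $\mathrm{PNS}\to(k-1)/k^2$, uniformly on $\mathcal M$. Fix $n$ so that Eq.~\eqref{eq:cf} holds on $\mathcal M$, and shrink $O$ so that it holds on $O$.

\emph{The runs.}
The EMCC step is continuous on $O$ and, by Lem.~\ref{lem:em}, fixes each point of $\mathcal M$. Thus some open $O'$ with $\mathcal M\subseteq O'\subsetneq O$ is mapped into $O$. The maximum $L_0$ of $LL$ on the compact set $O\setminus O'$ is smaller than its value on $\mathcal M$. Since EMCC never decreases $LL$, the non-empty open set $\{\theta\in O':LL(\theta)>L_0\}$ is invariant. Every run started at a positive point of this set converges to a point of $O$.
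\end{proof}

\end{document}
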